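\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\Om}{\Omega}
\newcommand{\bO}{\overline\Omega}
\newcommand{\e}{\varepsilon}
\newcommand{\jb}{\bar\jmath}
\newcommand{\rh}{\rightharpoonup}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }

\title{Light elastic structures:\\ a short proof of the vanishing mass limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
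\maketitle

\noindent{\bf Abstract:} {\small We give a short, self-contained proof that the rescaled compliance of elastic bodies of vanishing volume $\Gamma$-converges to the convex functional conjectured by Bouchitt\'e. The dimension is any $n\ge2$, the design region is Lipschitz, and the elastic potential is any positive definite quadratic form. We assume that the full design region has finite compliance and that the clamping condition passes to continuous $H^1$ limits. Neither assumption can be removed, and we identify the limit when they fail. The tools are the theorems of Korn, Rellich, Plancherel and Hahn--Banach.}

\section{Introduction}

An elastic body of small volume $\e$ that carries a fixed load has a compliance of order at least $1/\e$. After rescaling, the body is described by a density, which in the limit may become an arbitrary measure. Bouchitt\'e \cite[Theorem 2.1]{Bou} conjectured that the rescaled compliance $\Gamma$-converges to a convex functional of this measure. The functional is obtained by replacing the elastic potential $j$ with a smaller potential $\jb$ that takes only singular stresses into account. In the plane this leads to Michell trusses, in agreement with the homogenization formulae of Allaire and Kohn \cite{AK}.

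Babadjian, Iurlano and Rindler \cite{BIR} proved the lower bound and the convergence of minimizers for $j(z)=\frac12|z|^2$ and $n=2,3$. Andreakis, Iurlano and Rindler \cite{AIR} extended this to every Hooke law and every dimension. In both papers the domain is $C^2$, the load is a boundary traction, and recovery sequences are built only for minimizers of the limit. Gennaioli and Rindler \cite{GR} proved an $L^1$ form of the statement on Young measures which \cite{Bou} proposed as a route to the lower bound.

The full $\Gamma$-limit was obtained by Arroyo-Rabasa \cite{AR}, whose work is the closest to ours. He treats Lipschitz domains and balanced loads with Lebesgue-null support; a boundary clamp is allowed under a condition on the reaction \cite[Remark 1.2]{AR}. His upper bound passes through a theory of flat chains and optimal fillings for differential constraints, cut-offs by potentials, and a construction cell by cell. His theorem also covers non-quadratic costs, other differential operators and the joint limit of stress and material. We do not treat these extensions.

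\medskip
Our purpose is to show that the theorem conjectured in \cite{Bou} needs very little of this. Two observations shorten the upper bound. First, the limit stress never has to be constructed, regularized or decomposed. One separation argument produces finitely many constant singular stresses on balls, which approximate the mass, the load and the energy together. Second, we measure errors in the load by an orthogonal projection in $L^2$ of the fixed design region. The error of a fine laminate then tends to zero by Rellich's theorem, and a geometric series removes it exactly. The argument also covers volume loads and interior clamps.

Several ingredients are borrowed. Superposing thin laminates with negligible crossings, and carrying the residual load on a set of small volume, are both ideas used in \cite{AR}. The iteration in Lemma \ref{carrier} is modelled on Alberti's Lusin type theorem \cite{Alb}. Duality with displacements of bounded strain comes from Bouchitt\'e and Buttazzo \cite{BB}, and the cut-off in Lemma \ref{approx} is that of Ahlfors \cite{Ahl}. The lower bound rests, as in \cite{BIR,AIR}, on Tartar's argument for quadratic forms \cite{Tar}. We apply it to the stress and the indicator function of the body together, which avoids differentiation of measures. Apart from textbook results, everything we use is proved below.

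\medskip
Section 2 contains the statement, a discussion of its assumptions, and two preliminary lemmas. The upper bound is proved in Section 3 and the lower bound in Section 4.

\section{Setting of the problem and main result}

\head{Notations.} Let $n\ge2$, let $\Om\subset\R^n$ be a bounded connected Lipschitz open set, and let $\Sigma\subset\bO$ be compact, possibly empty. The load $F$ is an $\R^n$-valued measure on $\bO$, or more generally a distribution supported in $\bO$. We put $\D=C_c^\infty(\R^n;\R^n)$ and $\D_\Sigma=\{u\in\D: u=0\text{ on }\Sigma\}$, and we denote by $V$ the closure of $\D_\Sigma$ in $H^1(\Om;\R^n)$. The strain $e(u)$ is the symmetric part of $\nabla u$, and $a\odot b$ is the symmetric part of $a\otimes b$.

Functions on $\Om$ are extended by zero, and densities are identified with measures. We write $\|\cdot\|$ for the $L^2$ norm. On the cone $\M_+(\bO)$ of finite nonnegative measures, the weak (star) topology is induced by the norm
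\[
\|\lambda\|_*=\sup\Big\{\int g\,d\lambda:\ |g|\le1,\ \operatorname{Lip}g\le1\Big\}.
\]

Let $\Sy$ be the space of symmetric $n\times n$ matrices and $\Sy_0=\{\xi\in\Sy:\det\xi=0\}$. The elastic potential $j$ is a positive definite quadratic form on $\Sy$, with Fenchel conjugate $j^*$, and
\begin{equation}\label{jbar}
\jb(z)=\sup\{z\cdot\xi-j^*(\xi):\ \xi\in\Sy_0\}.
\end{equation}
The function $\jb$ is finite and convex, and $\jb(tz)=t^2\jb(z)$ for $t\in\R$. Since $\Sy_0$ spans $\Sy$, we have $\jb(z)>0$ for $z\ne0$. Thus $\jb$ is locally Lipschitz and comparable to $|z|^2$.

\head{Rescaled problem.} For $\mu\in\M_+(\bO)$ set
\[
c(\mu)=\sup_{u\in\D_\Sigma}\Big\{\langle F,u\rangle-\int j(e(u))\,d\mu\Big\},\qquad
E(\mu)=\sup_{u\in\D_\Sigma}\Big\{\langle F,u\rangle-\int \jb(e(u))\,d\mu\Big\}.
\]
Both functionals are nonnegative, nonincreasing in $\mu$ and homogeneous of degree $-1$. The rescaled compliance is
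\[
c_\e(\mu)=\begin{cases}c(\mu)&\text{if }\mu=\e^{-1}1_\omega\text{ for a measurable set }\omega\subset\Om,\\ +\infty&\text{otherwise.}\end{cases}
\]
We shall use two assumptions.
\begin{itemize}
\item[(H1)] The full design region carries the load: $c(1_\Om)<+\infty$.
\item[(H2)] Every element of $V$ that is continuous on $\bO$ vanishes on $\Sigma$.
\end{itemize}
By the trace theorem, (H2) holds when $\Sigma$ is the closure of the union of an open subset of $\Om$ and a relatively open subset of $\partial\Om$, either of which may be empty. By Korn's inequality, (H1) holds for square integrable volume and boundary forces that do no work on the rigid motions belonging to $V$.

\begin{theorem}\label{main}
Under {\rm(H1)} and {\rm(H2)}, the functionals $c_\e$ $\Gamma$-converge to $E$ as $\e\to0$, for the weak convergence in $\M_+(\bO)$. More precisely:

\smallskip\noindent
{\rm a)} If $\mu_\e\rh\mu$, then $\liminf_\e c_\e(\mu_\e)\ge E(\mu)$. This needs neither {\rm(H1)} nor {\rm(H2)}.

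\smallskip\noindent
{\rm b)} Assume {\rm(H1)} and {\rm(H2)}, and let $\mu\in\M_+(\bO)$. For small $\e$ there are open sets $\omega_\e\subset\Om$ with
\[
|\omega_\e|=\e\,\mu(\bO),\qquad \e^{-1}1_{\omega_\e}\rh\mu,\qquad \limsup_\e c_\e(\e^{-1}1_{\omega_\e})\le E(\mu).
\]
{\rm c)} If in addition $|\Sigma\cup\spt F|=0$ and $\mu\neq0$, then $\omega_\e$ can be obtained by removing finitely many disjoint closed cubes from the interior of $\Om$. In particular it is a connected Lipschitz domain and $\partial\Om\subset\partial\omega_\e$.
\end{theorem}

\begin{remark}\label{sharp}
The assumptions (H1) and (H2) are not stated in \cite{Bou}, but the conclusion can fail without either of them. For a segment $[a,b]\subset\Om$ with direction $\nu=(b-a)/|b-a|$ and $u\in\D$, the definition \eqref{jbar} gives
\begin{equation}\label{bar}
\nu\cdot(u(b)-u(a))=\int_{[a,b]}(\nu\otimes\nu)\cdot e(u)\,d\mathcal H^1\le\int_{[a,b]}\jb(e(u))\,d\mathcal H^1+|b-a|\,j^*(\nu\otimes\nu).
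\end{equation}

If (H1) fails, then $c_\e\equiv+\infty$, because $c(\e^{-1}1_\omega)\ge\e\,c(1_\Om)$. This happens for $\Sigma=\emptyset$ and $F=\nu(\delta_b-\delta_a)$, since points have zero $H^1$ capacity. Yet by \eqref{bar}, $E$ is finite at the length measure of $[a,b]$. This example appears in \cite[Remark 1.1]{AR}.

For (H2), let $\Om$ be the unit ball, $\Sigma=\partial\Om\cup\{0\}$ and $F=f(x)\,x/|x|$, where $f\ge0$ is smooth, nonzero and compactly supported in $\Om\cap\{x_1>0\}$. Then (H1) holds. Let $\mu$ be the superposition of the length measures of the segments $[0,x]$, with weight $f(x)\,dx$. By \eqref{bar}, $E(\mu)<+\infty$. However, $c_\e$ does not change if $\Sigma$ is replaced by $\partial\Om$. For that clamp, a displacement equal to $(1,0,\dots,0)$ near $\spt\mu$ does positive work at no cost. So by a) the $\Gamma$-limit at $\mu$ is $+\infty$.
\end{remark}

\head{Stress formulation.} Korn's inequality states that $\|u\|_{H^1}\le C(\|u\|+\|e(u)\|)$ on a bounded Lipschitz domain \cite[Chapter I]{OSY}. With Rellich's theorem, it implies that $H:=e(V)$ is closed in $L^2(\Om;\Sy)$, and that every $z\in H$ equals $e(u)$ for some $u\in V$ with $\|u\|_{H^1}\le C\|z\|$. Let $\Pi$ be the orthogonal projection of $L^2(\Om;\Sy)$ onto $H$.

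\begin{lemma}\label{stress}
Assume {\rm(H1)}. There is $\tau\in H$ such that $\langle F,u\rangle=\int\tau\cdot e(u)\,dx$ for all $u\in\D_\Sigma$. For every measurable $\omega\subset\Om$, with the convention $\min\emptyset=+\infty$,
\begin{equation}\label{dual}
c(\e^{-1}1_\omega)=\min\Big\{\e\int j^*(\sigma)\,dx:\ \sigma\in L^2(\Om;\Sy),\ \sigma=0\text{ outside }\omega,\ \Pi\sigma=\tau\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $j(z)=\frac12\mathbb Az\cdot z$ with $\mathbb A$ symmetric, and let $\kappa=c(\e^{-1}1_\omega)$. If $\kappa$ is finite, optimizing over multiples of $u$ gives $\langle F,u\rangle^2\le2\kappa\,\e^{-1}\int_\omega\mathbb Ae(u)\cdot e(u)$. By Riesz' theorem there is $z\in L^2(\omega;\Sy)$ such that $\sigma=\e^{-1}1_\omega\mathbb Az$ satisfies $\int\sigma\cdot e(u)=\langle F,u\rangle$ on $\D_\Sigma$ and $\e\int j^*(\sigma)=\e^{-1}\int_\omega j(z)\le\kappa$. Taking $\omega=\Om$ defines $\tau=\Pi\sigma$. Taking a general $\omega$ gives ``$\ge$'' in \eqref{dual}. The converse follows from $\sigma\cdot e(u)\le\e j^*(\sigma)+\e^{-1}j(e(u))$.
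\end{proof}

\head{Displacements with bounded strain.} The next lemma serves for both bounds.

\begin{lemma}\label{approx}
Let $g\in C(\bO)$ and $u\in H^1(\Om;\R^n)$ satisfy $\jb(e(u))\le g$ a.e.\ in $\Om$. Then $u$ has a continuous representative on $\bO$. If this representative vanishes on $\Sigma$, there are $u_k\in\D$, each vanishing near $\Sigma$, such that
\[
u_k\to u\ \text{ uniformly on }\bO,\qquad \jb(e(u_k))\le g+1/k\ \text{ on }\bO .
\]
In particular $e(u_k)\rh e(u)$ weakly in $L^2(\Om;\Sy)$.
\end{lemma}

\begin{proof}
Since $\Om$ is Lipschitz, there are finitely many open balls $B_i$ covering $\bO$, vectors $y_i$, and $t_0\in(0,\frac12)$ such that $B(x+ty_i,2t)\subset\Om$ for $x\in\bO\cap B_i$ and $0<t\le t_0$. Choose $\psi_i\in C_c^\infty(B(y_i,1))$, nonnegative with integral $1$, and put
\[
M_i^tu(x)=\int u(x+ty)\,\psi_i(y)\,dy .
\]
This function is smooth in $(x,t)$ for $t>0$. When $\dist(x,\bO\cap B_i)\le t\le t_0$, it involves only values of $u$ in a compact subset of $\Om$.

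\smallskip\noindent{\sl Step 1: modulus of continuity.} In that range of $(x,t)$, each second derivative of $M_i^tu(x)$ in $(x,t)$ is a sum of terms $\int(\partial_a\partial_bu)(x+ty)\,p(y)\psi_i(y)\,dy$, understood as distributional pairings, where $p$ is a monomial. We use the identity
\[
\partial_a\partial_bu_c=\partial_ae(u)_{bc}+\partial_be(u)_{ac}-\partial_ce(u)_{ab}
\]
and integrate by parts once in $y$. Since $e(u)$ is bounded, these terms are at most $C/t$. Integrating from $t$ to $t_0$ shows that the first derivatives in $(x,t)$ are at most $C|\log t|$.

Hence, as $t\to0$, $M_i^tu$ converges uniformly on $\bO\cap B_i$ to a continuous representative of $u$, with error at most $Ct|\log t|$. Comparing $u$ with $M_i^tu$ for $t=|x-x'|$, we obtain
\begin{equation}\label{loglip}
|u(x)-u(x')|\le C|x-x'|\,\big|\log|x-x'|\big|\qquad\text{for $x,x'\in\bO$ sufficiently close.}
\end{equation}

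\noindent{\sl Step 2: cut-off near $\Sigma$.} If $\Sigma=\emptyset$, take $v=u$. Otherwise let $d=\dist(\cdot,\Sigma)$. For small $\delta>0$, set $\chi=1$ where $d\ge\delta$, $\chi=0$ on $\Sigma$, and
\[
\chi=\Big(1-\delta\log\frac{\log d}{\log\delta}\Big)_+\qquad\text{where }0<d<\delta .
\]
The function $\chi$ is Lipschitz and vanishes near $\Sigma$. On $\{0<d<\delta\}$ we have $|\nabla\chi|\le\delta/(d|\log d|)$, while $|u|\le Cd|\log d|$ by \eqref{loglip}. Put $v=\chi u$. Since $e(v)=\chi e(u)+u\odot\nabla\chi$, we get
\[
\jb(e(v))\le g+C\delta\ \text{ a.e.},\qquad |v-u|\le C\delta|\log\delta| .
\]

\noindent{\sl Step 3: smoothing.} Let $\{\varphi_i\}$ be a smooth partition of unity near $\bO$, subordinate to $\{B_i\}$. Then $v_t=\sum_i\varphi_iM_i^tv$ belongs to $\D$, vanishes near $\Sigma$ for small $t$, and tends to $v$ uniformly on $\bO$. Since $\sum_i\nabla\varphi_i=0$ on $\bO$, we have there
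\[
e(v_t)=\sum_i\varphi_i\,M_i^te(v)+\sum_i(M_i^tv-v)\odot\nabla\varphi_i .
\]
The second sum tends to zero uniformly. Applying Jensen's inequality to the first, and using the uniform continuity of $g$, we find $\jb(e(v_t))\le g+C\delta+o(1)$ uniformly on $\bO$. It remains to choose $\delta$ small and then $t$ small.
\end{proof}

\begin{remark}\label{general}
Theorem \ref{main} determines the $\Gamma$-limit for all data. If (H1) fails, the limit is $+\infty$. If (H1) holds, let $\Sigma_*\subset\Sigma$ be the common zero set of the elements of $V$ that are continuous on $\bO$. Then the limit is the functional $E$ associated with the clamp $\Sigma_*$ and the load $-\dv\tau$.

To see this, note that $V=W^n$ for a space $W$ of scalar functions. This space is stable under multiplication by smooth functions and under $w\mapsto\Phi\circ w$ for $\Phi\in C_c^\infty(\R)$ with $\Phi(0)=0$. So near each point of $\bO\setminus\Sigma_*$, some element of $W$ equals $1$. By a partition of unity, $V$ contains every $u\in\D$ that vanishes near $\Sigma_*$. By Lemma \ref{approx} and Korn's inequality, the weakly closed space $V$ then contains $\D_{\Sigma_*}$. Thus the new data have the same $V$ and the same $c_\e$, and they satisfy (H1) and (H2).
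\end{remark}

\section{Laminated structures and the upper bound}

In this section we assume (H1) and (H2), and $\tau$ is the field given by Lemma \ref{stress}. We first reduce the problem to finitely many constant singular stresses.

\begin{proposition}\label{sep}
Let $E(\mu)<+\infty$ and $\eta>0$. There are finitely many open balls $Q_i\subset\Om$, which may overlap, numbers $t_i>0$ and matrices $\xi_i\in\Sy_0$ such that
\[
\Big\|\mu-\sum_it_i1_{Q_i}\Big\|_*<\eta,\qquad
\Big\|\tau-\sum_it_i\Pi(1_{Q_i}\xi_i)\Big\|<\eta,\qquad
\sum_it_i|Q_i|\,j^*(\xi_i)<E(\mu)+\eta .
\]
\end{proposition}

\begin{proof}
Give the space $\M(\bO)$ of signed measures its weak star topology. In $\M(\bO)\times H\times\R$, let $K$ be the convex cone generated by $(0,0,1)$ and by the triples
\[
\big(1_Q,\ \Pi(1_Q\xi),\ |Q|\,j^*(\xi)\big),\qquad Q\subset\Om\text{ an open ball},\quad\xi\in\Sy_0 .
\]
It suffices to show that $(\mu,\tau,E(\mu))$ lies in the closure of $K$. If it does not, the Hahn--Banach theorem gives $g\in C(\bO)$, $z\in H$ and $\alpha\in\R$ such that the linear form
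\[
(\lambda,\sigma,s)\mapsto\int\sigma\cdot z\,dx-\int g\,d\lambda-\alpha s
\]
is nonpositive on $K$ and positive at $(\mu,\tau,E(\mu))$. Testing with $(0,0,1)$ gives $\alpha\ge0$. Both properties persist if $\alpha$ is increased slightly, so after normalizing we may take $\alpha=1$. Then
\begin{equation}\label{contra}
\int\tau\cdot z\,dx>E(\mu)+\int g\,d\mu ,
\end{equation}
and $\int_Q(z\cdot\xi-j^*(\xi)-g)\,dx\le0$ for all $Q$ and $\xi$. At the Lebesgue points of $z$, the latter inequality gives $\jb(z)\le g$.

Write $z=e(u)$ with $u\in V$. By Lemma \ref{approx}, $u$ is continuous on $\bO$, and by (H2) it vanishes on $\Sigma$. The sequence $u_k$ of that lemma satisfies
\[
\int\tau\cdot e(u_k)\,dx=\langle F,u_k\rangle\le E(\mu)+\int(g+1/k)\,d\mu .
\]
Letting $k\to\infty$ contradicts \eqref{contra}.
\end{proof}

\head{Layers.} A singular stress can be concentrated on thin parallel layers with almost no change in the load.

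\begin{lemma}\label{layers}
Let $\xi\in\Sy_0$ and $0<s<1$. There are open sets $L_h\subset\R^n$ such that, as $h\to\infty$, $1_{L_h}\rh s$ weakly star in $L^\infty$ and
\[
\Pi(f1_{L_h}\xi)\to s\,\Pi(f\xi)\quad\text{strongly in $L^2$, for every }f\in L^2(\Om).
\]
\end{lemma}

\begin{proof}
Take a unit vector $\nu$ with $\xi\nu=0$, and let $L_h=\{x:h\,\nu\cdot x\in(0,s)+\mathbb Z\}$. Then $p_h=1_{L_h}-s$ tends weakly star to $0$, and $\dv(p_h\xi)=0$. Since $|p_h|\le1$, we may assume by density that $f\in C_c^\infty(\Om)$. Write $\Pi(fp_h\xi)=e(u_h)$ with $u_h$ bounded in $H^1(\Om;\R^n)$. Then
\[
\|\Pi(fp_h\xi)\|^2=\int fp_h\,\xi\cdot e(u_h)\,dx=-\int p_h\,(\xi\nabla f)\cdot u_h\,dx .
\]
This tends to zero because $\{u_h\}$ is relatively compact in $L^2$.
\end{proof}

Iterating this lemma, we can carry any load of finite energy exactly on a set of small volume.

\begin{lemma}\label{carrier}
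Let $r\in H$ and $0<\gamma<|\Om|$. There are an open set $B\subset\Om$ and a field $\sigma\in L^2(\Om;\Sy)$ vanishing outside $B$ such that
\[
|B|\le\gamma,\qquad\Pi\sigma=r,\qquad\|\sigma\|\le C\gamma^{-1/2}\|r\|,
\]
where $C$ depends only on $n$ and $|\Om|$.
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. Fix a basis $\xi_1,\dots,\xi_N$ of $\Sy$ made of rank one matrices, and write $r=\sum_if_i\xi_i$. Let $L_{i,h}$ be the layers of Lemma \ref{layers} for $\xi_i$ and $s=\gamma/(2N|\Om|)$. Put
\[
B=\Om\cap\bigcup_iL_{i,h},\qquad\sigma=s^{-1}\sum_if_i1_{L_{i,h}}\xi_i .
\]
As $h\to\infty$ we have $|\Om\cap L_{i,h}|\to s|\Om|$, $\|f_i1_{L_{i,h}}\|\to s^{1/2}\|f_i\|$ and $\Pi\sigma\to r$. So for large $h$,
\[
|B|\le\gamma,\qquad\|r-\Pi\sigma\|\le\tfrac12\|r\|,\qquad\|\sigma\|\le C_0\gamma^{-1/2}\|r\| .
\]
Starting from $r_0=r$, apply this to $r_k$ with the volume $2^{-k-1}\gamma$. Call the result $(B_k,\sigma_k)$, and set $r_{k+1}=r_k-\Pi\sigma_k$. Then $\|r_k\|\le2^{-k}\|r\|$ and $\|\sigma_k\|\le C_02^{(1-k)/2}\gamma^{-1/2}\|r\|$. The set $\bigcup_kB_k$ and the field $\sum_k\sigma_k$ have the required properties.
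\end{proof}

\head{Proof of Theorem \ref{main} b).} Let $m=\mu(\bO)$. If $m=0$, take $\omega_\e=\emptyset$. If $E(\mu)=+\infty$, use the sets constructed for the load $F=0$. We may therefore assume that $m>0$ and $E(\mu)<+\infty$. Fix $\delta\in(0,1)$ and $\eta>0$, and let $(Q_i,t_i,\xi_i)$ be given by Proposition \ref{sep} for the measure $\mu'=(1-\delta)\mu$. The constants in the terms $O(\cdot)$ below depend on this family but not on $\e$.

\smallskip\noindent{\sl Step 1: lamination.} Let $\e$ be small. For $i=1,2,\dots$ in turn, let $A_i=Q_i\cap L_h$, where $L_h$ are the layers of Lemma \ref{layers} for $\xi_i$ and $s=\e t_i$. We choose $h$, depending on $i$ and $\e$, so large that
\[
\|\e^{-1}1_{A_i}-t_i1_{Q_i}\|_*\le\e,\qquad
\|\e^{-1}\Pi(1_{A_i}\xi_i)-t_i\Pi(1_{Q_i}\xi_i)\|\le\e,
\]
and $|A_i\cap A_l|\le\e t_i|A_l|+\e^2$ for all $l<i$. Then $|A_i|=\e t_i|Q_i|+O(\e^2)$, and the crossings $A_i\cap A_l$ have volume $O(\e^2)$. Put $A=\bigcup_iA_i$ and $\sigma'=\e^{-1}\sum_i1_{A_i}\xi_i$. Since $\e\sigma'$ is bounded independently of $\e$,
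\[
\e\int j^*(\sigma')\,dx=\sum_it_i|Q_i|\,j^*(\xi_i)+O(\e),\qquad
\Big\|\e^{-1}1_A-\sum_it_i1_{Q_i}\Big\|_*=O(\e).
\]
For all small $\e$ we thus have
\[
\|\e^{-1}1_A-\mu'\|_*\le2\eta,\qquad\|\tau-\Pi\sigma'\|\le2\eta,\qquad\e\int j^*(\sigma')\,dx\le E(\mu')+2\eta .
\]

\noindent{\sl Step 2: exact load.} Apply Lemma \ref{carrier} with $r=\tau-\Pi\sigma'$ and $\gamma=\eta\e$. We obtain an open set $B$ with $|B|\le\eta\e$, and a field $\sigma''$ vanishing outside $B$, such that
\[
\Pi(\sigma'+\sigma'')=\tau,\qquad\e\|\sigma''\|^2\le4C^2\eta .
\]
Let $\omega=A\cup B$. By \eqref{dual} and the triangle inequality,
\[
\|\e^{-1}1_\omega-\mu'\|_*\le3\eta,\qquad c(\e^{-1}1_\omega)^{1/2}\le(E(\mu')+2\eta)^{1/2}+C'\eta^{1/2},
\]
where $C'$ depends only on $n$, $\Om$ and $j$. Choose $\eta$ small in terms of $\delta$. Then for every sufficiently small $\e$ there is an open set $\omega\subset\Om$ with
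\begin{equation}\label{almost}
\|\e^{-1}1_\omega-(1-\delta)\mu\|_*<\delta m,\qquad c(\e^{-1}1_\omega)<\frac{E(\mu)}{1-\delta}+\delta .
\end{equation}

\noindent{\sl Step 3: exact volume.} By \eqref{almost}, $(1-2\delta)\e m<|\omega|<\e m$. Add to $\omega$ the set $\Om\cap\{x_1<a\}$, with $a$ chosen by continuity so that the total volume is $\e m$. The compliance does not increase, and the enlarged set satisfies $\|\e^{-1}1_\omega-\mu\|_*\le4\delta m$. We conclude by letting $\delta=\delta(\e)$ tend to zero slowly enough.\qed

\head{Lipschitz shapes.} The next lemma is needed only for assertion c). It uses an extension device familiar from the theory of perforated elastic media \cite{OSY}.

\begin{lemma}\label{holes}
Assume $|\Sigma\cup\spt F|=0$. Let $\omega\subset\Om$ be open with $c(1_\omega)<+\infty$, and let $0<\gamma<1$. By removing finitely many disjoint closed cubes from the interior of $\Om$, one can obtain a set $\tilde\omega$ with
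\[
|\omega\,\triangle\,\tilde\omega|\le(2+|\Om|)\gamma,\qquad c(1_{\tilde\omega})^{1/2}\le c(1_\omega)^{1/2}+C\gamma,
\]
where $C$ depends only on $j$.
\end{lemma}

\begin{proof}
For a closed cube $Y$, let $Y'$ be the concentric homothetic cube of volume $(1-\gamma)|Y|$. Every $u\in H^1(Y;\R^n)$ can be modified on $Y'$ to a field $\tilde u\in H^1(Y;\R^n)$ with
\[
\|e(\tilde u)\|_{L^2(Y)}\le C_\gamma\|e(u)\|_{L^2(Y\setminus Y')} .
\]
Indeed, subtract the rigid motion given by Korn's inequality on the connected shell $Y\setminus Y'$, extend to $Y$, and add the rigid motion back. By scaling, $C_\gamma$ does not depend on $Y$.

Let $\sigma$ be optimal in \eqref{dual} with $\e=1$. Choose a compact set $G\subset\omega$ such that $|\omega\setminus G|\le\gamma$ and $C_\gamma\|\sigma\|_{L^2(\Om\setminus G)}\le\gamma$. In the open set $\Om\setminus(G\cup\Sigma\cup\spt F)$, choose finitely many non-overlapping closed cubes $Y_i$ that fill it up to volume $\gamma$. The set $\tilde\omega=\Om\setminus\bigcup_iY_i'$ contains $G$, and $|\tilde\omega\setminus G|\le\gamma+\gamma|\Om|$. This gives the first estimate.

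In each $Y_i$ we have $\dv\sigma=0$, so $\int_{Y_i}\sigma\cdot e(u)=\int_{Y_i}\sigma\cdot e(\tilde u)$. For $u\in\D_\Sigma$, the Cauchy--Schwarz inequality then yields
\[
\langle F,u\rangle\le\int_{\Om\setminus\bigcup_iY_i}\sigma\cdot e(u)\,dx+\gamma\|e(u)\|_{L^2(\tilde\omega)}
\le2\big(c(1_\omega)^{1/2}+C\gamma\big)\Big(\int_{\tilde\omega}j(e(u))\,dx\Big)^{1/2},
\]
and the second estimate follows.
\end{proof}

\head{Proof of Theorem \ref{main} c).} For fixed $\e$ and small $\gamma$, the strict inequalities \eqref{almost} remain true when $\omega$ is replaced by $\tilde\omega$. In Step 3, instead of adding a set, shrink the cubic holes continuously until the volume equals $\e m$.\qed

\section{The lower bound}

We need the following case of Tartar's theorem \cite{Tar}, and include its proof.

\begin{lemma}\label{tartar}
Let $w_\e:\R^n\to\Sy$ and $b_\e:\R^n\to\R$. Assume that $w_\e$, $\dv w_\e$ and $b_\e$ are bounded in $L^2$, and that $w_\e\to0$ in $L^1$. Then for every $z\in\Sy$,
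\begin{equation}\label{cc}
\int b_\e\,z\cdot w_\e\,dx\le\int j^*(w_\e)\,dx+\jb(z)\int b_\e^2\,dx+o(1).
\end{equation}
\end{lemma}

\begin{proof}
For $y\neq0$, let $P(y)$ be the orthogonal projection of $\Sy$ onto the subspace $\{\xi:\xi y=0\}\subset\Sy_0$. It satisfies $|\xi-P(y)\xi|\le2|\xi y|/|y|$. Define the real field $w'_\e$ by its Fourier transform $\widehat{w'_\e}(y)=P(y)\widehat{w_\e}(y)$. By \eqref{jbar} and homogeneity,
\[
b\,z\cdot\xi\le j^*(\xi)+\jb(z)\,b^2\qquad\text{for all }b\in\R,\ \xi\in\Sy_0 .
\]
Apply this to the real parts and to the imaginary parts of $(\widehat{b_\e},\widehat{w'_\e})$, and integrate. By Plancherel's theorem, \eqref{cc} holds for $w'_\e$ with no error term. Splitting the frequencies at $|y|=R$ gives
\[
\|w_\e-w'_\e\|^2\le CR^n\|w_\e\|_{L^1}^2+CR^{-2}\|\dv w_\e\|^2 .
\]
Since $R$ is arbitrary, $w_\e-w_\e'\to0$ in $L^2$, and \eqref{cc} follows.
\end{proof}

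\head{Proof of Theorem \ref{main} a).} Passing to a subsequence, we may assume that $c_\e(\mu_\e)$ is finite and tends to a finite limit $\ell$. We must show that $E(\mu)\le\ell$. We have $\mu_\e=\e^{-1}1_{\omega_\e}$ with $|\omega_\e|=O(\e)$, and (H1) holds because $c(1_\Om)\le c(1_{\omega_\e})<+\infty$. Let $\sigma_\e$ be optimal in \eqref{dual}, and set
\[
s_\e=\e^{1/2}\sigma_\e,\qquad a_\e=\e^{-1/2}1_{\omega_\e}.
\]
Then $a_\e s_\e=\sigma_\e$, $a_\e^2=\mu_\e$ and $\int j^*(s_\e)=c_\e(\mu_\e)$. Thus $a_\e$ and $s_\e$ are bounded in $L^2$, and $\sigma_\e$ is bounded in $L^1$. Moreover $\|s_\e\|_{L^1}\le|\omega_\e|^{1/2}\|s_\e\|\to0$.

The field $s_\e-\e^{1/2}\tau$ is divergence free in $\R^n\setminus\Sigma$. So for $\varphi\in C_c^\infty(\R^n\setminus\Sigma)$, Lemma \ref{tartar} applies to $w_\e=\varphi(s_\e-\e^{1/2}\tau)$ and $b_\e=\varphi a_\e$. Since $w_\e-\varphi s_\e\to0$ in $L^2$, it gives, for every $z\in\Sy$,
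\begin{equation}\label{local}
\int\varphi^2\,z\cdot\sigma_\e\,dx\le\int\varphi^2j^*(s_\e)\,dx+\jb(z)\int\varphi^2\,d\mu_\e+o(1).
\end{equation}

Let $u\in\D$ vanish near $\Sigma$, and let $\delta>0$. Choose finitely many $\varphi_i\in C_c^\infty(\R^n\setminus\Sigma)$ such that $\sum_i\varphi_i^2\le1$, with equality on $\spt u$. Take their supports so small that $|e(u)-z_i|\le\delta$ on $\spt\varphi_i$ for suitable constants $z_i\in\Sy$. Summing \eqref{local} over the pairs $(\varphi_i,z_i)$, we get
\[
\langle F,u\rangle=\sum_i\int\varphi_i^2\,e(u)\cdot\sigma_\e\,dx\le c_\e(\mu_\e)+\int\jb(e(u))\,d\mu_\e+C\delta+o(1),
\]
where $C$ is independent of $\e$ and $\delta$. Letting $\e\to0$ and then $\delta\to0$ yields
\begin{equation}\label{final}
\langle F,u\rangle-\int\jb(e(u))\,d\mu\le\ell .
\end{equation}

For a general $u\in\D_\Sigma$, apply \eqref{final} to the sequence $u_k$ given by Lemma \ref{approx} with $g=\jb(e(u))$. Since $\langle F,u_k\rangle=\int\tau\cdot e(u_k)\,dx\to\langle F,u\rangle$, inequality \eqref{final} holds for $u$ as well. Taking the supremum over $u$ gives $E(\mu)\le\ell$.\qed

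\begin{thebibliography}{99}

\bibitem{Ahl} L. V. Ahlfors: {\sl Finitely generated Kleinian groups.} Amer. J. Math. {\bf86} (1964), 413--429.

\bibitem{Alb} G. Alberti: {\sl A Lusin type theorem for gradients.} J. Funct. Anal. {\bf100} (1991), 110--118.

\bibitem{AK} G. Allaire, R. V. Kohn: {\sl Optimal design for minimum weight and compliance in plane stress using extremal microstructures.} Europ. J. Mech. A/Solids {\bf12} (1993), 839--878.

\bibitem{AIR} D. Andreakis, F. Iurlano, F. Rindler: {\sl Shape optimization of light structures with general Hooke's laws.} arXiv:2609.08732.

\bibitem{AR} A. Arroyo-Rabasa: {\sl Optimal fillings and the $\Gamma$-limit of light structures.} arXiv:2612.48733.

\bibitem{BIR} J.-F. Babadjian, F. Iurlano, F. Rindler: {\sl Shape optimization of light structures and the vanishing mass conjecture.} Duke Math. J. {\bf172} (2023), 43--103.

\bibitem{Bou} G. Bouchitt\'e: {\sl Optimization of light structures: the vanishing mass conjecture} (2003). arXiv:2001.02022.

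\bibitem{BB} G. Bouchitt\'e, G. Buttazzo: {\sl Characterization of optimal shapes and masses through Monge-Kantorovich equation.} J. Eur. Math. Soc. {\bf3} (2001), 139--168.

\bibitem{GR} L. Gennaioli, F. Rindler: {\sl Concentration phenomena and the Vanishing Mass Conjecture.} arXiv:2608.20899.

\bibitem{OSY} O. A. Oleinik, A. S. Shamaev, G. A. Yosifian: {\sl Mathematical Problems in Elasticity and Homogenization.} North-Holland, Amsterdam (1992).

\bibitem{Tar} L. Tartar: {\sl Compensated compactness and applications to partial differential equations.} Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV, Res. Notes in Math. {\bf39}, Pitman (1979), 136--212.

\end{thebibliography}
\end{document}
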